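# The Cost of Temporary Rules: Auxiliary Predicates in Translations between Datalog-based Languages for Stream Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporary rule of the stream language *LDSR* derives atoms that are used at one time point and then erased. The known simulation of *LDSR* in *LARS* keeps an auxiliary copy of each temporary predicate. This paper asks how many auxiliary predicates are needed if the translation may not depend on the set of constants. We consider *LDSR* programs with intensional heads and only streaming literals in their bodies, and *LARS* with time windows and linear arithmetic on time points.

When the history is part of the output, we determine the largest fragment defined by a labelled dependency graph that needs no auxiliary predicate. A two-rule program outside it refutes a published translation. For $m$ temporary predicates and auxiliary predicates of no larger arity, $m$ suffice, and $m/2$ can be necessary if constants are compared only for equality. When only the current time point is output, $\lceil\log_2(m+1)\rceil$ suffice, and one suffices on all sufficiently long streams.

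## 1 Introduction

Stream Reasoning studies inference over data that arrive in time [4]. Two of its rule languages grew out of Answer Set Programming: *LARS* programs [3] and *LDSR*, the language of the system I-DLV-sr [2]. They treat the past differently. *LDSR* processes time points one after another, and the atoms derived only by rules marked **#temp** are erased before the next one. A *LARS* program is evaluated at one time point and derives the whole history at once. An erased atom may be the reason for an atom that was kept, so *LARS* must either record it or recompute it.

Leone, Manna, Morelli and Perri [1] compared the two languages under three output profiles: *atomic* (the current time point), *bound* (also the past) and *full* (also the future). They translate a large fragment $F_4$ of *LDSR* by adding a copy of each temporary predicate. They also propose smaller fragments $F_6$ and $F_7$ for *strict* translations, whose output shows no auxiliary predicate. They do not examine whether the copies are necessary.

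Over a fixed finite set of constants, grounding makes the copies unnecessary. The mappings of [1], however, do not look at this set, and a stream reasoner rarely knows it in advance. We call such translations *uniform* and ask: **how many auxiliary predicates does a uniform translation need?**

For the programs of $F_4$ that use only streaming literals, the answer separates the atomic profile from the other two.

- Every such program has a strict atomic translation. For the bound and full profiles, two conditions on a dependency graph define the largest fragment that this graph can certify as strictly translatable. The property itself is undecidable, and it fails for a program of $F_7$.
- If auxiliary predicates may not have larger arity than the temporary ones, the bound and full profiles can require linearly many of them. This lower bound assumes that constants are compared only for equality. The atomic profile needs at most logarithmically many, and at most one on sufficiently long streams.

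We know of no earlier lower bound on auxiliary predicates for these languages. Mantenoglou [5] translates a fragment of *LARS* into temporal Datalog and introduces new predicates freely. Zhang and Zhang [6] bound the arity of the auxiliary symbols needed to remove disjunction from logic programs. Removing predicates by unfolding is classical; see [7] for a recent study of its limits.

Our upper bounds adapt Markov's theorem on circuits with few negations [8], in Fischer's counting form [9]. Certifying absence by a count is also the idea behind inductive counting [10, 11]. Our linear lower bound is a cut-and-paste argument in the tradition of monadic second-order logic [12, 13], with the added task of preserving the minimality of answer streams.

## 2 Preliminaries

We follow [1]. Predicates are extensional or intensional. Data variables range over a finite non-empty set $\mathcal C$ of constants. A *stream* is a sequence $\langle S_0,\dots,S_n\rangle$ of sets of ground atoms. An input consists of an extensional stream $I$ and a set $B$ of background atoms, true at all time points. The evaluation point is $t\le n$.

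### 2.1 *LARS* syntax and semantics

A rule has the form $\alpha\leftarrow\beta_1,\dots,\beta_j$. Its formulas are built from atoms with Boolean connectives, $\Diamond$, $\square$, $@_\tau$, $\triangleright$ and time windows $\boxplus^w$. The formula $@_\tau\alpha$ holds if $\tau$ is a point of the current window (initially the whole stream) at which $\alpha$ holds. Time variables range over $0,\dots,n$ and are not arguments of predicates.

A stream $A$ that extends $I$ by intensional atoms is an *answer stream* at $t$ if it is a minimal model, among such streams, of the ground rules whose bodies hold in $A$ at $t$. It is then a model of all ground rules. $\mathit{LARS}_D$ consists of the programs that always have exactly one answer stream.

As in [1], rules may contain built-in atoms. On data terms we allow $=$ and $\ne$. On time points, our translations use comparisons between terms $S+c$ and numerals; Theorems 2 and 3 also use divisibility by a constant. All lower bounds allow arbitrary built-in relations between time points.

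### 2.2 *LDSR* syntax and semantics

Let $D\subset\mathbb N$ be finite. At time $s$, the streaming atoms
$$a\ \textbf{at least}\ c\ \textbf{in}\ D,\qquad a\ \textbf{always in}\ D,\qquad a\ \textbf{count}\ c\ \textbf{in}\ D$$
say that $a$ holds at no fewer than $c$, at all, or at exactly $c$ of the points $s-d\geq 0$ with $d\in D$. We write $a\ \textbf{in}\ D$ for the first form with $c=1$, and $a$ for $a\ \textbf{in}\ \{0\}$. A *streaming literal* is a streaming atom or its negation. The first two forms, unnegated, are *harmless*. We take $c$ to be a constant, since a counting variable can be replaced by its values $1,\dots,|D|$.

Rules have form (1), $a \text{ :- } l_1,\dots,l_j$, or form (2), $\textbf{\#temp}\ a \text{ :- } l_1,\dots,l_j$. Programs are safe and stratified: the predicate of a body literal lies in a stratum no higher than that of the head, and strictly lower if the literal is not harmless.

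The semantics [2] defines two sets for each time point $s$:

- $N_s$, the atoms true *now*, results from evaluating all rules stratum by stratum on $I_s\cup B$, with past $K_0,\dots,K_{s-1}$;
- $K_s$, the atoms *kept*, consists of $I_s\cup B$ and the heads of the ground rules of form (1) whose bodies hold in $\langle K_0,\dots,K_{s-1},N_s\rangle$.

Let $F_4^0$ be the set of programs with intensional heads and only streaming literals in their bodies. It is the fragment $F_4$ of [1] without ASP aggregates and built-ins.

A predicate is *temporary* if it heads a rule of form (2), and *mixed* if it heads rules of both forms. Throughout, $m$ is the number of temporary predicates, $\mu\le m$ is the number of mixed ones, and $\kappa$ is the largest arity of a temporary predicate.

## 3 Framework

The bound output of an *LDSR* program at $t$ is $\langle K_0,\dots,K_{t-1},N_t\rangle$. The atomic output is $N_t$ alone. The full output extends the bound output by $I_s\cup B$ for $s>t$. The outputs of a $\mathit{LARS}_D$ program are the corresponding parts of its answer stream, with $B$ added at each point.

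**Definition 1.** Let $\phi$ be a profile and $P\in F_4^0$. A $\mathit{LARS}_D$ program $Q$ is a *$\phi$ translation* of $P$ over $\mathcal C$ if the two $\phi$ outputs agree for all $I$, $B$ and $t$ once the auxiliary predicates are removed. The *auxiliary* predicates are the intensional predicates of $Q$ that do not occur in $P$. The translation is *strict* if the outputs agree without this removal. It is *uniform* if it is a translation over every $\mathcal C$ that contains the constants of $P$ and $Q$.

A full translation is a bound translation, and a bound translation is an atomic one. A translation without auxiliary predicates is strict. The converse can fail, because auxiliary atoms may sit at time points that are not output.

Our starting point is a variant of the mapping $\rho_4$ of [1].

**Proposition 1.** *Every $P\in F_4^0$ has a uniform full translation with at most $m$ auxiliary predicates, and a strict uniform atomic translation with at most $\mu$. Their arities are at most $\kappa$.*

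The idea is that a temporary predicate needs two versions in the past, one for $N_s$ and one for $K_s$, and either may carry the original name.

Table 1 summarizes the results. We count auxiliary predicates of arity at most $\kappa$, since one extra argument would allow all of them to be merged into one. The parameter $f\le m$ is defined in Section 3.2. The constructions are in Appendix A and the proofs in Appendix B.

**Table 1.** Uniform translations from $F_4^0$ to $\mathit{LARS}_D$. The last two columns bound the worst-case number of auxiliary predicates.

| profile | strictly translatable | all streams | long streams |
|---|---|---|---|
| atomic | all of $F_4^0$ | between $1$ and $\lceil\log_2(m+1)\rceil$ | at most $1$ |
| bound, full | $F_8$ (optimal for the graph) | between $\lceil m/2\rceil$ and $m$ | between $1$ and $f+1$ |

### 3.1 Strict translations

The following program $P_{\mathit{lane}}$ records the lanes that are free:
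$$\textbf{\#temp}\ \mathit{busy}(L)\text{ :- }\mathit{onLane}(V,L).\qquad \mathit{free}(L)\text{ :- }\mathit{lane}(L),\ \texttt{not}\ \mathit{busy}(L).$$

**Proposition 2.** *Every strict bound translation of $P_{\mathit{lane}}$ over $\mathcal C$ has a rule with at least $|\mathcal C|$ atom occurrences. Hence none is uniform. This holds with arbitrary built-ins, and even if correctness is required for only one value $n\ge1$.*

Intuitively, $\mathit{busy}$ is invisible in the past, so a rule that supports a past $\mathit{free}$ atom must inspect every possible vehicle.

The program $P_{\mathit{lane}}$ belongs to $F_7$, because no temporary predicate occurs in the body of a temporary rule. Proposition 9 of [1] asserts that $F_7$ has strict bound translations, by a mapping $\rho_7$ that does not depend on $\mathcal C$. That mapping is therefore incorrect for large $\mathcal C$, and no uniform mapping can replace it.

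We now locate the boundary. A rule of form (2) is *projecting* if it has a variable that does not occur in its head.

**Definition 2.** The nodes of the graph $G(P)$ are the intensional predicates of $P$. A node is *marked* if it heads a projecting rule. A rule with head predicate $p$ and a body literal on an intensional predicate $q$ with $0\in D$ give an arc $p\to q$ with two labels.

- Its *sign* is positive for a harmless literal and negative for the negation of one. A **count** literal, negated or not, gives an arc of each sign.
- Its *kind* is *permanent* if the rule has form (1), *projecting* if the rule is projecting, and *plain* otherwise.

A *supply path* is a walk whose first arc is permanent and whose other arcs are not. It is *negative* if it uses negative arcs an odd number of times, and *positive* otherwise.

**Definition 3.** The fragment $F_8$ consists of the programs $P\in F_4^0$ such that (i) no negative supply path ends in a marked node, and (ii) no supply path uses a projecting arc twice.

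Both conditions can be tested in polynomial time by reachability in $G(P)$.

**Theorem 1.** *For $P\in F_4^0$, the following are equivalent.*

1. *$P\in F_8$.*
2. *Every program of $F_4^0$ with graph $G(P)$ has a uniform full translation without auxiliary predicates.*
3. *Every program of $F_4^0$ with graph $G(P)$ has a strict uniform bound translation.*

Condition (ii) lets us unfold the temporary rules to a fixed depth. Condition (i) ensures that the unfolding creates no universal quantifier in a rule body.

For example, the following program is in $F_8$, but in neither $F_6$ nor $F_7$:
$$\begin{aligned}
&\textbf{\#temp}\ \mathit{near}(V,W)\text{ :- }\mathit{onLane}(V,L),\ \mathit{onLane}(W,M),\ \mathit{next}(L,M).\\
&\textbf{\#temp}\ \mathit{near}(V,W)\text{ :- }\mathit{near}(W,V).\\
&\mathit{risk}(V)\text{ :- }\mathit{near}(V,W),\ \mathit{braking}(W)\ \textbf{in}\ \{0,1,2\}.
\end{aligned}$$

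Every ground program of $F_4^0$ is also in $F_8$. So the assertion of [1] about $F_7$ can be recovered if the mapping is allowed to ground the program over $\mathcal C$.

Some programs outside $F_8$ also have strict translations, but no decidable condition captures exactly those that do.

**Proposition 3.** *It is undecidable whether a program of $F_4^0$ has a strict uniform bound translation. The same holds for the full profile.*

### 3.2 The number of auxiliary predicates

Let $f$ be the least number of temporary predicates whose removal from $G(P)$ destroys all cycles of non-permanent arcs. For instance, $f=0$ for the programs of $F_7\cap F_4^0$.

**Theorem 2.** *For every $P\in F_4^0$ one can compute $n_0$ such that, on streams with $n\ge n_0$ and at all evaluation points, $P$ has*

1. *a uniform atomic translation with at most one auxiliary predicate;*
2. *a uniform full translation with at most $f+1$ auxiliary predicates.*

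*All these predicates have arity at most $\kappa$.*

The translation cuts time into blocks. For each omitted relation and each tuple, it stores the last few truth values of a block and the number of true values in the block. A true value is recovered by unfolding. A false value is recovered by exhibiting all the true ones. The stored bits are logarithmically many in the block length, so in a long block all of them fit into one predicate.

By Proposition 2, the second bound is optimal for $f=0$. Short streams can be handled by counting over predicates instead of time points.

**Theorem 3.** *Every $P\in F_4^0$ has a uniform atomic translation, correct on all streams, with at most $\lceil\log_2(\mu+1)\rceil$ auxiliary predicates of arity $\kappa$.*

The last theorem shows that the bound and full profiles allow no such saving, and that the atomic profile cannot always do without auxiliary predicates.

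**Theorem 4.** *Suppose that data terms are compared only by $=$ and $\neq$.*

1. *For each $m\ge1$ there is a non-recursive program in $F_4^0$ with $3m$ rules and $m$ temporary predicates, all unary, with the following property. Each of its uniform bound translations with auxiliary predicates of arity at most one has at least $m/2$ unary auxiliary predicates.*
2. *There is a program in $F_4^0$ with a single temporary predicate, which is unary, that has no uniform atomic translation whose auxiliary predicates are all nullary.*

The proof builds a symmetric input with many classes of constants. If the answer stream treats two classes alike, we join two copies of it and obtain an answer stream with the wrong output. The streams used have two time points, so there is no conflict with Theorem 2.

## 4 Conclusion

For uniform translations of $F_4^0$, the cost of temporary rules depends on whether the past is output. If it is, $F_8$ is the exact graph boundary for strictness, and under the assumptions of Theorem 4 one copy per temporary predicate is optimal within a factor of two. If it is not, logarithmically many auxiliary predicates suffice, and one suffices on long streams.

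The numerical gaps in Table 1 remain open. In particular, we do not know whether recursion among temporary rules can force more than one auxiliary predicate on long streams. Our translations save predicates by unfolding, and we make no claim that they are small.

## A Details on the translations

### A.1 Ranked programs

An *existential formula* is built from atoms $@_\tau a$, built-ins and their negations, using $\wedge$, $\vee$ and existential quantifiers over data variables. We treat $@_\tau\top$, which says $0\le\tau\le n$, as a built-in.

For existential $\psi$, the *definition* $@_S a\leftarrow\psi$ abbreviates finitely many *LARS* rules: rename the bound variables apart, drop the quantifiers, and write one rule for each disjunct of the disjunctive normal form. We add $\boxplus^0@_T\top$ to every body. As in [1], this binds $T$ to the evaluation point.

A set of definitions is *ranked* if, for all $n$ and $t$, the pairs of an intensional predicate and a time point can be given ranks as follows. In each ground rule whose built-ins hold, the rank of the head is at least that of each intensional body atom, and greater if that atom is negated.

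**Lemma 1.** *A ranked program has exactly one answer stream, obtained by taking least fixpoints rank by rank.*

*Proof.* Evaluate the built-ins and the extensional atoms. What remains is a locally stratified normal program over the atoms $@_s a$. Its answer streams are its answer sets in the sense of [14], which for normal programs are the stable models. A locally stratified program has exactly one stable model, its iterated least fixpoint [15]. ∎

### A.2 The program $\Delta(P)$

For each temporary predicate $p$, take new symbols $p^N$ and $p^K$. For every other predicate, let $p^N=p^K=p$. Given an atom $a$, put $a_0=@_S a^N$ and $a_d=@_{S-d}\,a^K$ for $d>0$. Rewrite streaming atoms by
$$a\ \textbf{at least}\ c\ \textbf{in}\ D\ \mapsto \bigvee_{D'\subseteq D,\ |D'|=c}\ \bigwedge_{d\in D'}a_d,\qquad a\ \textbf{always in}\ D\ \mapsto\ \bigwedge_{d\in D}(S<d\vee a_d).$$
Rewrite **count** $c$ as "at least $c$ and not at least $c+1$", and `not` as $\neg$.

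Let $\beta_r(S)$ be the rewritten body of a rule $r$. Let $\beta^*_r(S)$ be the same formula with $a_0=@_S a$. The program $\Delta(P)$ consists of the following definitions, where $a$ is the head of $r$:
$$\begin{array}{lll}
(\Delta1)& @_S\, a^K\leftarrow S<T\wedge\beta_r(S) & r\text{ of form (1)},\\
(\Delta2)& @_S\, a^N\leftarrow S<T\wedge\beta_r(S) & r\text{ of form (2)},\\
(\Delta3)& @_S\, p^N(\bar X)\leftarrow S<T\wedge @_S\,p^K(\bar X)\quad & p\text{ temporary},\\
(\Delta4)& @_T\, a\leftarrow\beta^*_r(T) & r\text{ of either form}.
\end{array}$$

**Lemma 2.** *$\Delta(P)$ is ranked by the strata of $P$. In its answer stream, $p^N$ and $p^K$ give the $p$-atoms of $N_s$ and $K_s$ at each $s<t$, and $p$ gives those of $N_t$ at $t$. Nothing else is derived.*

*Proof.* Harmless literals give no negated atoms, so the strata are a ranking. So is the lexicographic order by time point and then stratum, which we use for an induction.

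Suppose the claim holds before $s<t$. Substituting (Δ1) into (Δ3) shows that the $N$-atoms at $s$ are defined by all rules of $P$ with past $K_0,\dots,K_{s-1}$. They therefore form $N_s$, and (Δ1) then yields $K_s$. In the same way, (Δ4) yields $N_t$. ∎

### A.3 Negation by counting

The next lemma is the construction of Markov and Fischer [8, 9], written for existential formulas.

**Lemma 3.** *Let $E_1(\bar X),\dots,E_h(\bar X)$ be existential formulas with $h<2^\ell$. Let $b_{\ell-1},\dots,b_0$ be unused atoms of the form $@_\tau z(\bar X)$, called bits.*

1. *There are definitions under which the bits give, in binary, the number of true $E_j(\bar X)$. The definition of $b_i$ uses only more significant bits and unnegated copies of the $E_j$.*
2. *There are existential formulas $\overline E_j$, built from the bits and unnegated copies of $E_1,\dots,E_h$, that are equivalent to $\neg E_j$ when the bits have these values.*

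*Proof.* For $U\subseteq\{1,\dots,h\}$, let $E_U=\bigwedge_{j\in U}E_j$. Let $\sigma_i(v)$ be the conjunction of literals saying that $b_{\ell-1},\dots,b_i$ agree with the corresponding digits of $v$, with $\sigma_\ell(v)=\top$. With $v$ ranging over $0,\dots,2^\ell-1$, put
$$b_i\leftarrow\bigvee_{2^{i+1}\mid v}\Big(\sigma_{i+1}(v)\wedge\bigvee_{|U|=v+2^i}E_U\Big),\qquad
\overline E_j=\bigvee_v\Big(\sigma_0(v)\wedge\bigvee_{|U|=v,\ j\notin U}E_U\Big).$$
If the bits above $b_i$ are correct, they select the multiple $v$ of $2^{i+1}$ for which the count lies in $[v,v+2^{i+1})$. Digit $i$ is then 1 exactly when the count is at least $v+2^i$. Finally, if exactly $v$ formulas are true, then $E_j$ is false exactly when $v$ of the others are true. ∎

## B Proofs

### B.1 Proof of Proposition 1

For a temporary $p$, the program $\Delta(P)$ uses $p^N$ and $p^K$ only before $t$, and $p$ only at $t$. Either $p^N$ or $p^K$ can therefore be renamed $p$.

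By Lemma 2, renaming every $p^K$ gives a full translation with the $m$ auxiliary predicates $p^N$. Renaming every $p^N$ gives an atomic translation. It is strict because no $p^K$ holds at $t$. If a temporary $p$ is not mixed, then $p^K$ has no definition and can be replaced by $\bot$. At most $\mu$ auxiliary predicates remain. ∎

### B.2 Lemma 4 and proof of Proposition 2

Let $t=n\ge1$ and $B=\emptyset$. Suppose that the bound output of $P$ on $I$ has the intensional atom $a$ at time 0. An extensional atom is *pivotal* for $a$ if toggling its membership in $I_0$ changes the intensional part of that output exactly by deleting $a$ at time 0.

**Lemma 4.** *Every strict bound translation $Q$ of $P$ over $\mathcal C$ has a ground rule that mentions all atoms pivotal for $a$.*

*Proof.* By strictness and $t=n$, the answer stream $A$ of $Q$ is the output of $P$. Delete $a$ at time 0 to obtain $A^-$. By minimality, $A^-$ violates a ground rule $g$ of $Q$.

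Suppose that $g$ does not mention a pivotal atom $e$. The answer stream for the input with $e$ toggled differs from $A^-$ only on $e$. Windows are time-based, so the truth of $g$ depends only on the atoms it mentions. Hence this answer stream also violates $g$, which is impossible. ∎

For $P_{\mathit{lane}}$, take $I_0=\{\mathit{lane}(l)\}$ and leave the later time points empty. Each of the $|\mathcal C|$ atoms $\mathit{onLane}(v,l)$ is pivotal for $\mathit{free}(l)$. This proves Proposition 2. ∎

### B.3 Proof of Theorem 1

The implication $2\Rightarrow3$ is immediate.

**$1\Rightarrow2$.** Membership in $F_8$ depends only on the graph, so it suffices to translate $P$. Rename each $p^K$ to $p$ in $\Delta(P)$. We eliminate the symbols $p^N$ for temporary $p$. They are read only by (Δ1) and (Δ2), at the time point of the head. Only those for which a supply path ends in $p$ can influence (Δ1).

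For these predicates we define formulas $U_p(\bar X)$ by induction on the stratum. Put
$$U^0_p=\bot,\qquad U_p^{j+1}(\bar X)=@_S\,p(\bar X)\vee\bigvee_r\gamma_r^j(\bar X),$$
where $r$ ranges over the rules of form (2) for $p$. The formula $\gamma^j_r$ is obtained from $\beta_r(S)$ in three steps.

- Replace each head variable by an $X_i$ at whose position it occurs, and add the equalities saying that $\bar X$ matches the head.
- Quantify the remaining data variables existentially. There are some only if $r$ is projecting.
- For temporary $q$, replace $@_S\,q^N$ by $U^j_q$ if $q$ is in the stratum of $p$, and by $U_q$ otherwise.

For any values of the other atoms, $U^j_p$ describes stage $j$ of the fixpoint iteration of (Δ2) and (Δ3) in this stratum.

*The iteration is bounded.* An atom that first appears at stage $j>1$ is derived using one that first appears at stage $j-1$. It thus begins a sequence of $j$ distinct ground atoms that follows non-permanent arcs. This walk extends a supply path, so by (ii) it has at most $\pi$ projecting steps, where $\pi$ is the number of projecting arcs.

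A plain step introduces no constants except those of $P$, of which there are $c$, say. Each stretch without projecting steps therefore contains at most $m(\kappa+c+1)^\kappa$ atoms. So the iteration is complete at $j_0=(\pi+1)\,m(\kappa+c+1)^\kappa$, whatever $\mathcal C$ is. Put $U_p=U_p^{j_0}$.

*The translation.* Let $Q$ consist of (Δ4) and of (Δ1) with $@_S\,p^N$ replaced by $U_p$ for temporary $p$. Each quantifier in $Q$ is reached by unfolding along a supply path that ends in a marked node, and its polarity is the sign of that path. By (i) this sign is positive. So the bodies become existential once negations are pushed inwards.

An atom in the stratum of the head is reached only through harmless literals, so $Q$ is ranked by strata. Within each stratum we have replaced some unknowns of a monotone system by their least solution in terms of the others. This preserves the least solution for the others (Bekić's principle). By Lemma 2, $Q$ is a uniform full translation without auxiliary predicates.

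**$3\Rightarrow1$.** We build a program $P'$ with graph $G(P)$ and unary intensional predicates. For an arc $\alpha:p\to q$, write $\pm q$ for $q$ or $\texttt{not}\ q$ according to its sign. The rules are
$$\begin{array}{ll}
p(X)\text{ :- }g_\alpha(X),\ \pm q(X). & \alpha\text{ permanent},\\
\textbf{\#temp}\ p(X)\text{ :- }g_\alpha(X),\ \pm q(X). & \alpha\text{ plain},\\
\textbf{\#temp}\ p(X)\text{ :- }g_\alpha(X,Y),\ \pm q(Y).\quad & \alpha\text{ projecting},\\
\textbf{\#temp}\ p(X)\text{ :- }h_p(X,Y). & p\text{ marked},\\
p(X)\text{ :- }u(X). & p\text{ any node}.
\end{array}$$
Here $g_\alpha$, $h_p$ and $u$ are extensional. The strata of $P$ stratify $P'$, and all arcs on a cycle of the graph are positive.

To *activate* $\alpha$ at a constant $c$ is to put $g_\alpha(c)$ or $g_\alpha(c,c)$ into $I_0$. The later time points will be empty, so nothing is derived there.

*Suppose that (i) fails.* Take a shortest negative supply path $p_0\to\dots\to p_j$ that ends in a marked node. Since cycles are positive, $p_1,\dots,p_j$ are distinct. Activate its arcs at $c$. If $p_0$ equals some later $p_i$, the permanent rule merely closes a positive cycle and adds nothing to $N_0$. So truth values propagate backwards along the path from $p_j(c)$.

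The atom $p_j(c)$ is false and the path is negative, so the intensional part of $K_0$ is $\{p_0(c)\}$. Adding any atom $h_{p_j}(c,d)$ makes $p_j(c)$ true and empties this part. There are thus $|\mathcal C|$ pivotal atoms.

*Suppose that (i) holds and (ii) fails.* Then some projecting arc $\alpha:p\to q$ lies on a simple cycle of non-permanent arcs, and a supply path ends in $p$. Take a shortest such path, starting at $p_0$. It is positive, because $p$ is marked.

Let $\mathcal C=\{c_0,\dots,c_k\}$ with $k\geq 1$. Activate the path at $c_0$. For $i=1,\dots,k$, add $g_\alpha(c_{i-1},c_i)$ and activate the other arcs of the cycle at $c_i$. Finally add $h_p(c_k,c_k)$.

Then $p(c_k),\dots,p(c_0)$ are derived in turn, and the intensional part of $K_0$ is $\{p_0(c_0)\}$. Deleting any $g_\alpha(c_{i-1},c_i)$ makes $p(c_0)$ false and empties this part. There are thus $|\mathcal C|-1$ pivotal atoms.

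In both cases, Lemma 4 excludes a strict uniform bound translation of $P'$. ∎

### B.4 Proof of Proposition 3

Finite satisfiability of relational first-order sentences without equality is undecidable [16]. Given such a sentence $\psi$, write non-recursive rules of form (2), with $D=\{0\}$ throughout and one predicate per subformula. They derive $\mathit{ok}$ exactly when an input predicate $\mathit{dom}$ is non-empty and the current input, restricted to $\mathit{dom}$, satisfies $\psi$. With fresh predicates $b$, $e$ and $q$, add
$$\textbf{\#temp}\ b\text{ :- }e(Y).\qquad q\text{ :- }\mathit{ok},\ \texttt{not}\ b.$$

If $\psi$ has no finite model, deleting the last rule changes no output and leaves a program of $F_8$. So there is a strict uniform full translation.

Otherwise, put a model of $\psi$ at time 0 and leave time 1 empty. Every atom $e(d)$ with $d\in\mathcal C$ is pivotal for $q$. By Lemma 4 there is no strict uniform bound translation. ∎

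### B.5 Proof of Theorem 2

We start from the translations of B.1 and declare some symbols *hidden*. For claim 1, hide all auxiliary symbols $p^K$. For claim 2, hide all auxiliary symbols $p^N$ except those of $f$ predicates that meet every cycle of non-permanent arcs. The other intensional symbols are *stored*. It suffices to replace the hidden symbols by one predicate $z$ of arity $\kappa$.

Give all hidden symbols arity $\kappa$ by adding dummy arguments, filled with a fixed constant when they are read. Merge the definitions of each symbol $R$ into one, $@_S R(\bar X)\leftarrow\delta_R(\bar X,S)$. Let $w$ be the largest offset in $P$. We use three facts.

- $\delta_R$ reads only the time points $S-w,\dots,S$.
- $\delta_R$ negates only extensional atoms and symbols of lower strata.
- At a single time point, the hidden symbols depend on each other acyclically. For claim 1 there are no such dependencies. For claim 2 they follow non-permanent arcs.

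*Blocks.* Choose $L\ge\max(w,1)$ such that $m(w+\ell)\le L$, where $\ell=\lceil\log_2 2L\rceil$. Put $n_0=L-1$. For $n\ge n_0$, cut $0,\dots,n$ into consecutive blocks of length $L$, except that the last has length between $L$ and $2L-1$.

In a block $J$ starting at $M$, the atoms $@_{M+i}\,z(\bar X)$ with $0\le i<L$ provide $L$ bits for each tuple. Assign to each hidden symbol $w$ *checkpoint bits*, one for each of the last $w$ points of $J$, and $\ell$ *counter bits*.

*Formulas.* For hidden $R$ and $s\in J$ we define existential formulas $E_{R,s}$ and $\overline E_{R,s}$, meant to say that $R(\bar X)$ is true or false at $s$. To *expand* $\delta_R(\bar X,s)$, replace each literal on a hidden symbol $R'$ at a time $s'$ as follows.

- If $s'$ precedes $J$, use the corresponding checkpoint bit of the previous block, with the same sign. Before time 0, both the atom and this bit are false.
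- If $s'\in J$, use $E_{R',s'}$ for a positive literal and $\overline E_{R',s'}$ for a negative one.

Proceed by strata. Within a stratum, let $E_{R,s}$ be the expansion of $\delta_R(\bar X,s)$. By the three facts, this is well defined by induction on $s$ and on the acyclic order. Then apply Lemma 3 to the formulas $E_{R,s}$ with $s\in J$ and the counter bits of $R$. This gives the definitions of those bits and the formulas $\overline E_{R,s}$.

The program $Q$ defines the counter bits in this way. It defines the checkpoint bit of $R$ for $s$ by $E_{R,s}$, and each stored symbol $R$ at $s$ by the expansion of $\delta_R(\bar X,s)$.

*Uniformity.* Write all time points as offsets from $M$ and keep the built-ins as they are. The definitions for a block then depend only on its length $h\in[L,2L)$. For each $h$ we include them once, with $M$ a time variable and with the guard
$$L\mid M\ \wedge\ @_{M+h-1}\top\ \wedge\ \big(\neg@_{M+h}\top\ \vee\ (h=L\wedge @_{M+2L-1}\top)\big).$$
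The guard says that $M$ starts a block of length $h$. Thus $Q$ is finite and independent of $\mathcal C$, $n$ and $t$. For $n<n_0$ none of its rules fires.

*Ranks.* Give rank $(i,0)$ to the stored symbols and checkpoint bits of stratum $i$. Give rank $(i,\ell-j)$ to the counter bit $b_j$ of a symbol of stratum $i$. Order the ranks lexicographically.

For $R$ in stratum $i$, the expansion of $\delta_R$ contains atoms of rank $(i,0)$ only positively, and otherwise only atoms of lower rank. The formulas $\overline E_{R,s}$ are used only in higher strata. Hence $Q$ is ranked. Here it matters that *LDSR* is stratified by predicates, since $\overline E_{R,s}$ also reads time points later than $s$.

*Correctness.* Suppose that all symbols, bits and formulas of strata below $i$ have their intended values. The definitions of stratum $i$ in the original translation then form a monotone system.

Add the checkpoint bits as copies of their hidden atoms, and read these copies across block boundaries. Then eliminate the hidden atoms by substituting their acyclic definitions. Each step adds or removes unknowns that are monotone functions of the others, or replaces an unknown by its copy. So the fixpoints correspond in an order-preserving way, and the least one is preserved.

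The result is the part of $Q$ of rank $(i,0)$. Thus the stored symbols, checkpoint bits and formulas $E_{R,s}$ of stratum $i$ are correct. By Lemma 3, so are its counter bits and formulas $\overline E_{R,s}$. This completes the induction. ∎

### B.6 Proof of Theorem 3

For $\mu=0$, use Proposition 1. Otherwise let $\ell=\lceil\log_2(\mu+1)\rceil$ and take predicates $z_0,\dots,z_{\ell-1}$ of arity $\kappa$. For $n\ge n_0$, use the atomic translation of Theorem 2 with $z=z_0$. We add definitions, guarded by $\neg@_{n_0}\top$, for each of the finitely many time points $s<n_0$.

The hidden symbols are the $\mu$ symbols $p^K$ with $p$ mixed. Their definitions read hidden symbols only at earlier time points. By induction on $s$, let $E_{R,s}$ be $\delta_R(\bar X,s)$ with its hidden literals replaced by the formulas $E$ and $\overline E$ already built; atoms before time 0 are false. Apply Lemma 3 to the $\mu$ formulas $E_{R,s}$ and the bits $@_s z_j(\bar X)$. This defines those bits and the formulas $\overline E_{R,s}$.

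Make the same replacements in the definitions of the stored symbols at $s$. These read a hidden symbol at $s$ only through (Δ3), and hence positively.

Rank atoms by time point. Within a time point, put the stored symbols first, by stratum, and then the bits, by decreasing significance. This is a ranking. Induction along it, with the substitution argument of B.5 and Lemma 3, shows that the stored symbols keep their values. ∎

### B.7 Lemma 5 and proof of Theorem 4

Let $Q$ be a uniform translation whose intensional predicates have arity at most one. Let $k\ge2$ bound the number of data variables in its rules.

The inputs will be loop-free digraphs whose arcs carry labels from $\mathit{link},e_1,\dots,e_{h-1}$. An arc $(x,y)$ with a given label is represented by one atom at time 0, following a fixed pattern in $x$, $y$ and some constants. Let $\mathcal C_0$ consist of these constants and those of the two programs. The set $\mathcal C$ is the disjoint union of $\mathcal C_0$ and the vertices. We take $n=t=1$ and $I_1=B=\emptyset$.

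*A symmetric input.* For $0\le v<h$, let $F$ be the disjoint union of all loop-free digraphs, up to isomorphism, with at most $k$ vertices and labels from $\mathit{link},e_1,\dots,e_v$. Number its vertices $0,\dots,q-1$.

Let $H_v$ have vertex set $\mathbb Z/2^{q+1}\mathbb Z$. Give it an arc $(x,y)$ with label $\lambda$ whenever $y-x=2^j-2^i$ for an arc $(i,j)$ of $F$ with label $\lambda$. The differences $2^j-2^i$ with $i\ne j$ are non-zero and pairwise distinct modulo $2^{q+1}$. So $i\mapsto2^i$ embeds $F$ as an induced subgraph.

The shifts $x\mapsto x+c$ are automorphisms, so $H_v$ is vertex-transitive. In particular, each of its vertices has an outgoing $e_j$-arc exactly when $j\le v$.

Let $H$ be the disjoint union of $H_0,\dots,H_{h-1}$, and say that the vertices of $H_v$ have *level* $v$. For $u<v$, let $H^{uv}$ consist of two disjoint copies of $H$, with $\mathit{link}$ arcs in both directions between one vertex of level $u$ in the first copy and one of level $v$ in the second.

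Let $A$ be the answer stream of $Q$ on $H$. The *colour* of a vertex $x$ is the set of pairs $(p,s)$ such that $p$ is intensional and $p(x)$ holds in $A$ at $s$. An automorphism of $H$ preserves both the input and the ground program, so it preserves the unique answer stream. Hence all vertices of a level have the same colour.

**Lemma 5.** *If levels $u<v$ have the same colour, then the answer streams of $Q$ on $H$ and on $H^{uv}$ have the same nullary atoms.*

*Proof.* Extend the input $H^{uv}$ to a stream $A'$ by giving each vertex the colour of its level. Copy from $A$ the nullary atoms and the atoms over $\mathcal C_0$. We show that $A'$ is an answer stream.

*$A'$ is a model.* A ground rule mentions at most $k$ vertices. Group them by level, putting levels $u$ and $v$ into one group. No arc joins different groups. Embed the merged group into $H_v$, and each other group into the component of its level, as induced subgraphs. Together with the identity on $\mathcal C_0$, this injection preserves the truth of every atom over the constants involved, because levels $u$ and $v$ have the same colour. The image of the rule holds in $A$, so the rule holds in $A'$.

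*$A'$ is minimal.* Let $A''$ result from $A'$ by deleting some intensional atoms. A deleted atom has at most one argument, so it lies within one copy of $H$ together with $\mathcal C_0$. The restriction of $A'$ to these constants is a copy of $A$, and the restriction of $A''$ is strictly smaller. By the minimality of $A$, some ground rule over these constants has a body true in $A'$ and is violated by $A''$. ∎

*Proof of claim 1.* Let $h=2^m$. For $i=1,\dots,m$, take the three rules
$$\begin{aligned}
&\textbf{\#temp}\ p_i(\mathit{one}).\\
&\textbf{\#temp}\ p_i(X)\text{ :- }g_i(X,W,Y_1,Z_1,\dots,Y_{i-1},Z_{i-1}),\\
&\qquad\qquad p_1(Y_1),\ \texttt{not}\ p_1(Z_1),\ \dots,\ p_{i-1}(Y_{i-1}),\ \texttt{not}\ p_{i-1}(Z_{i-1}).\\
&\mathit{alarm}\text{ :- }\mathit{link}(X,Y),\ p_i(X),\ \texttt{not}\ p_i(Y).
\end{aligned}$$

Write $j\in\{1,\dots,h-1\}$ with $m$ binary digits as $d_1\dots d_{i-1}10\dots0$. Represent an $e_j$-arc $(x,y)$ by $g_i(x,y,y_1,z_1,\dots,y_{i-1},z_{i-1})$, where $(y_l,z_l)=(x,\mathit{zero})$ if $d_l=1$ and $(y_l,z_l)=(\mathit{one},x)$ otherwise.

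The atom $p_l(\mathit{one})$ is true and $p_l(\mathit{zero})$ is false. So this arc derives $p_i(x)$ exactly when $p_1(x),\dots,p_{i-1}(x)$ have the truth values $d_1,\dots,d_{i-1}$. Such an arc leaves $x$ exactly when the level of $x$ is at least $j$. By induction on $i$, we have $p_i(x)\in N_0$ exactly when the $i$-th digit of the level of $x$ is 1.

Consequently $\mathit{alarm}\notin K_0$ on $H$, while $\mathit{alarm}\in K_0$ on every $H^{uv}$. By Lemma 5, a uniform bound translation gives the $2^m$ levels distinct colours. In its answer stream no $p_i$ holds of a vertex at either time point. With $a$ unary auxiliary predicates there are thus at most $2^{2a}$ colours, so $a\ge m/2$.

*Proof of claim 2.* Let $h=3$, represent arcs by binary atoms, and take the program
$$\begin{aligned}
&\textbf{\#temp}\ p(X)\text{ :- }e_1(X,Y).\\
&p(X)\text{ :- }e_2(X,Y).\\
&\mathit{alarm}\text{ :- }\mathit{link}(X,Y),\ p(X),\ \texttt{not}\ p(Y).\\
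&\mathit{alarm}\text{ :- }\mathit{link}(X,Y)\ \textbf{in}\ \{1\},\ p(X)\ \textbf{in}\ \{1\},\ \texttt{not}\ p(Y)\ \textbf{in}\ \{1\}.\\
&\mathit{alarm}\text{ :- }\mathit{alarm}\ \textbf{in}\ \{1\}.
\end{aligned}$$

Here $p(x)\in N_0$ on levels 1 and 2, and $p(x)\in K_0$ on level 2 only. Hence $\mathit{alarm}\notin N_1$ on $H$, while $\mathit{alarm}\in N_1$ on $H^{01}$, $H^{02}$ and $H^{12}$.

By Lemma 5, a uniform atomic translation with only nullary auxiliary predicates would give the three levels distinct colours. But $p$ is its only unary intensional predicate, and $p$ must be empty at time 1. So there are at most two colours, a contradiction. ∎
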